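# Asymptotic Freezing of the Repulsive Area-Interaction Point Process.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kendall's perfect simulation algorithm works for both attractive and repulsive area-interaction point processes. In the attractive case it also shows that the intensity is a monotonic function of the interaction parameter $\gamma$. We ask whether this monotonicity, like the algorithm, extends to the repulsive case. It does not: stronger repulsion can divide the intensity by an arbitrarily large factor, in all large windows. This happens for cubic grains in high dimension, and for a non-convex grain in the plane. The reason is that the pattern freezes into an approximate tiling, and can expand as it does so. We compute the exact limiting free energy, and locate the freezing curve, for convex lattice tiles of growing dimension and for a sequence of planar tiles, with the parameters suitably scaled. In the same limits we find the exact exponential rate of the probability that independently placed grains cover more space than expected. The jump at the freezing curve is established in the limit; we do not claim a phase transition for any one fixed grain.

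KEYWORDS: AREA-INTERACTION POINT PROCESS; BOOLEAN MODEL; COVARIOGRAM; FREEZING; LARGE DEVIATIONS; MONOTONICITY; TILING.

AMS SUBJECT CLASSIFICATION: 60G55, 60D05, 60F10, 82B21.

## 1: Monotonicity and Repulsion.

The area-interaction point process of Baddeley & van Lieshout (1995) weights a Poisson pattern $X$ by $\lambda^{\#(X)}\gamma^{-|X\oplus G|}$, where $X\oplus G$ is the union of copies of a grain $G$ placed at the points of $X$. It is attractive when $\gamma>1$ and repulsive when $\gamma<1$. Kendall (1998) simulated the attractive process perfectly by means of a monotonic coupling. He then dealt with the repulsive process by letting each of two bounding processes control the births of the other.

One by-product was left behind in this passage from attraction to repulsion. Item (b) of Kendall's conclusion records that, for $\gamma>1$ and fixed $\lambda$, lowering $\gamma$ raises the intensity. Does the intensity go on rising when $\gamma$ falls below $1$? One would certainly think so. Lowering $\gamma$ increases the reward for covering space, and adding a point never uncovers anything. Equivalently, one expects the two sufficient statistics $\#(X)$ and $|X\oplus G|$ to be positively correlated.

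We show that this is false. Here is the simplest case of our main result. Let $G$ be the unit cube in $\mathbb R^d$, fix $a,b>0$, and put
$$s=d\log d,\qquad \lambda=e^{-as},\qquad \gamma=e^{-bs}.$$
As $d\to\infty$, in sufficiently large windows, the limiting behaviour is as follows (Proposition 7).

| Range | Intensity | Uncovered fraction | Number of grains covering a typical location |
|---|---|---|---|
| $b\le a$ (empty) | $0$ | $1$ | $0$ |
| $a<b<ae^{1/a}$ (fluid) | $\log(b/a)$ | $a/b$ | Poisson |
| $b>ae^{1/a}$ (frozen) | $1$ | $0$ | exactly $1$ |

So as repulsion strengthens the intensity climbs to $1/a$ and then jumps to $1$. When $a<1$ the jump is downwards.

The table is easy to guess once one thinks of tilings. In units of $s$, a point costs $a$ and a unit of uncovered volume costs $b$. A Poisson pattern of intensity $r$ therefore costs $ar+be^{-r}$ per unit volume. An approximate tiling costs $a+1$, where the $1$ is the entropy needed to put each cube in its place. The table reports the cheaper option. The work lies in proving that no other arrangement, such as a partly ordered or glassy one, does better.

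The proof has two steps. A local argument shows that a pattern can cover more efficiently than a Poisson pattern only by means of *pinned* points, which sit in tightly fitting holes. We then show that the holes can be located from a sparse random sample of the pattern. It follows that every pinned point pays the full entropy $s$, whether or not it belongs to a lattice.

Phase transitions are well established for the attractive process (Ruelle, 1971; Chayes, Chayes & Kotecký, 1995), and Dereudre & Renaud-Chan (2026) prove liquid–gas transitions for a class of saturated interactions. On the repulsive side, Göbel *et al.* (2026) greatly extend the known fluid range for pair potentials. Bowen, Lyons, Radin & Winkler (2006) obtain solidification for a specially designed interlocking hard particle. The physics literature contains non-rigorous accounts of ordering of hard cubes in high dimension (Kirkpatrick, 1986) and of melting under compression for soft repulsive particles (Stillinger, 1976). Heinrich (2005) treats deviations of the volume fraction of a Boolean model close to its mean, which corresponds to $\gamma$ close to $1$. We know of no earlier determination of a freezing curve for the area-interaction process, nor of any discussion of the question above.

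Several ideas in the proof are borrowed. The local argument is in the style of Jenssen, Joos & Perkins (2019). Describing a configuration through a small part of it underlies the container method (Balogh, Morris & Samotij, 2015; Saxton & Thomason, 2015), and related ideas drive nonlinear large deviations (Chatterjee & Dembo, 2016; Kozma & Samotij, 2023). Extrapolating from a thinned sample goes back to Good & Toulmin (1956). However the usual mean-field approximation, by mixtures of inhomogeneous Poisson processes, would miss the frozen phase. By Jensen's inequality such a mixture of intensity $r$ leaves a fraction at least $e^{-r}$ uncovered, up to edge effects.

We use the following notation:

$|A|$ is the Lebesgue measure of $A\subseteq\mathbb R^d$;

$A\oplus B$ is the Minkowski sum of $A$ and $B$;

$\#(X)$ is the number of points of a finite pattern $X$.

## 2: The Area-Interaction Point Process and the scale of its grain.

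Let $G\subset\mathbb R^d$ be compact, of diameter $R$, with $|G|=1$ and $0\in G$. Let $\pi$ be the law of the unit-rate Poisson process in the window $W=[0,L]^d$. The area-interaction process $X$, with empty boundary conditions, has density $p(X)$ proportional to $\lambda^{\#(X)}\gamma^{-|X\oplus G|}$ with respect to $\pi$. Its conditional intensity is
$$\Lambda(x;X)=\frac{p(X\cup\{x\})}{p(X)}=\lambda\gamma^{-V(x;X)},\qquad V(x;X)=|(x+G)\setminus(X\oplus G)|.$$
The Mecke formula gives
$$\mathbb E\,\#(X)=\mathbb E\int_W\Lambda(x;X)\,dx. \tag{1}$$
The same identity holds in a subset of $W$ when we condition on the pattern outside that subset.

The *covariogram* of $G$ is the even function $g(x)=|G\cap(x+G)|$. It controls the interaction, since
$$0\le V(x;X)-V(x;X\cup Y)\le\sum_{x'\in Y}g(x-x'). \tag{2}$$

We consider a sequence of grains $G=G_n$, in dimensions $d=d_n$ which may or may not grow. The index is usually suppressed, and all limits are as $n\to\infty$. Say that a sequence $s=s_n\to\infty$ is a *scale* for the grains if
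$$|\{g>s^{-2}\}|\le e^{-s+o(s)} \tag{3}$$
and, for each fixed $\delta\in(0,1)$,
$$|\{g\ge1-\delta\}|\ge e^{-s-o(s)}. \tag{4}$$
Thus $e^{-s}$ is roughly the volume of the set of displacements for which two grains overlap appreciably. We call $G$ a *lattice tile* if its translates by some lattice $\Gamma$ cover $\mathbb R^d$ and overlap only in null sets.

**Proposition 1:**

(a) *Every sequence of convex grains with $d\to\infty$ has a scale. For unit cubes one may take $s=d\log d$.*

(b) *The planar "bent squares"*
$$G_n=\{(x,y):0\le x\le1,\ 0\le y-nx^2\le1\}$$
*are lattice tiles, and have scale $s=\log n$.*

For (a), let $\|x\|$ be the length of $x$ multiplied by the $(d-1)$-volume of the projection of $G$ on $x^\perp$. This is a norm, whose unit ball $\Pi$ is the polar projection body of $G$. We use the known bounds (compare Schmuckenschläger, 1992)
$$1-\|x\|\le g(x)\le e^{-\|x\|}.$$
Indeed, for a unit vector $u$ and $t\ge0$ we have $g(tu)=\int(\ell(w)-t)_+\,dw$, where $\ell(w)$ is the length of the chord of $G$ over $w\in u^\perp$. This gives the lower bound, and shows that the right derivative at $t=0$ is $-\|u\|$. The upper bound follows because $g$ is log-concave. Hence
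$$|\{g>s^{-2}\}|\le(2\log s)^d|\Pi|,\qquad |\{g\ge1-\delta\}|\ge\delta^d|\Pi|.$$

Take any $s\sim-\log|\Pi|$. The projection inequality of Petty (1971) states that $|\Pi|\le(\omega_d/\omega_{d-1})^d$ when $|G|=1$, where $\omega_d$ is the volume of the Euclidean unit ball. Since $\omega_d/\omega_{d-1}\sim\sqrt{2\pi/d}$, eventually $s\ge\frac13d\log d$. So $d\log\log s=o(s)$, and (3), (4) follow. For the cube, $\Pi$ is the unit ball of $\ell^1$ and has volume $2^d/d!$.

For (b), the lattice is $\mathbb Z^2$. With $I=[0,1]\cap[u,1+u]$ we have
$$g(u,w)=\int_I\bigl(1-|nu(2x-u)-w|\bigr)_+\,dx,$$
and $0\le2x-u\le2$ on $I$. Thus $g(u,w)\le1/(2n|u|)$, and $g(u,w)=0$ unless $|w|\le1+2n|u|$. Therefore $|\{g>s^{-2}\}|\le2s^2(1+s^2)/n$. Also $g(u,w)\ge1-3n|u|-|w|$, so $|\{g\ge1-\delta\}|\ge2\delta^2/(3n)$. ∎

From now on we make the following **standing assumptions**: the grains have a scale $s$, the windows satisfy $L/(dR)\to\infty$, and
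$$\lambda=e^{-as},\qquad\gamma=e^{-bs}$$
for fixed $a,b>0$. Thus $\Lambda(x;X)=\exp\{s(bV(x;X)-a)\}$. Error terms may depend on $a$, $b$ and any other fixed constants.

The condition on $L$ makes edge effects negligible, because $(1\pm4R/L)^d\to1$. In particular $|W|\to\infty$, and $W^+=W\oplus G$ satisfies $|W^+|/|W|\to1$. Define the *vacancy* of a pattern by
$$v(X)=1-|X\oplus G|/|W|.$$
Grains may protrude from the window, but $v(X)\ge-o(1)$ uniformly in $X$. Write
$$\rho=\frac{\mathbb E\,\#(X)}{|W|},\qquad v=\mathbb E\,v(X),\qquad h=\frac{\mathbb E\log p(X)}{s|W|}\ge0$$
for the intensity, the mean vacancy and the scaled relative entropy. The *free energy* is
$$f(a,b)=-\frac1{s|W|}\log\mathbb E_\pi\exp\{-as\,\#(X)-bs|W|\,v(X)\}.$$
It is concave in $(a,b)$, and direct calculation gives
$$\frac{\partial f}{\partial a}=\rho,\qquad\frac{\partial f}{\partial b}=v,\qquad f=a\rho+bv+h. \tag{5}$$
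The contribution of the empty pattern shows that $f\le b+1/s$. Hence $\rho$ remains bounded.

## 3: A thinning construction for the free energy of $X$.

The cost of the best Poisson pattern is the continuously differentiable function
$$\Phi(a,b)=\min_{r\ge0}\,(ar+be^{-r})=\begin{cases}b&\text{if }b\le a,\\ a+a\log(b/a)&\text{if }b>a.\end{cases}$$
Note that $\Phi(a,b)<a+1$ exactly when $b<ae^{1/a}$. We begin with the easy half of the calculation.

**Proposition 2:**

*We have $\limsup f\le\Phi(a,b)$. If the grains are lattice tiles then also $\limsup f\le a+1$.*

A Poisson process of rate $r$ in $W$ has mean vacancy at most $e^{-r}+o(1)$. Its relative entropy with respect to $\pi$ is $(r\log r-r+1)|W|=o(s|W|)$. A change of measure and Jensen's inequality give $f\le ar+be^{-r}+o(1)$.

For the second bound fix $\delta<1/2$ and let $D=\{g\ge1-\delta\}\subseteq[-R,R]^d$. The sets $q+D$, $q\in\Gamma$, are disjoint, since a grain cannot share more than half its volume with each of two tiles. Let $j$ be the number of $q\in\Gamma$ lying in $[R,L-R]^d$. Their tiles lie in $W$ and cover $[2R,L-2R]^d$, so $j/|W|\to1$.

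With $\pi$-probability $e^{-|W|}|D|^j$, the pattern consists of exactly one point in each of these $j$ sets $q+D$. It then covers volume at least $(1-\delta)j$. By (4) we obtain $f\le a+b\delta+1+o(1)$, and we let $\delta\to0$. ∎

For the lower bound fix $\delta\in(0,1/5)$ and put $B=\{g>s^{-2}\}$. This set is symmetric and contains $0$. For $x\in W$ define
$$U(x)=V\bigl(x;\,X\setminus(x+B)\bigr).$$
This is the uncovered volume of $x+G$ when we ignore the grains which overlap it appreciably. Call a point $x\in X$ *pinned* if
$$bU(x)-a\ge1-2\delta,$$
and let $\rho^*|W|$ be the expected number of pinned points. Let $N(y)$ be the number of points of $X$ whose grains cover $y$, and let $N^*(y)$ be the number of these which are pinned.

The next proposition says that coverage is nearly Poisson in the absence of pinned points.

**Proposition 3:**

*There is a sequence $\kappa\to0$ with the following property. For each $y\in W^+$ there are a $\sigma$-field $\mathcal F$, an event $E\in\mathcal F$ and an $\mathcal F$-measurable $m\ge0$ such that:*

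(a) *outside $E$, either $N^*(y)\ge1$ or $N(y)>\delta s^2/b$;*

(b) *on $E$, the law of $N(y)$ given $\mathcal F$ is stochastically dominated by Poisson$(m)$, and its mean $\mu$ satisfies $0\le m-\mu\le\kappa\mu(1+m)$.*

*Consequently, for each fixed $r\ge0$,*
$$\rho+r\rho^*+e^rv\ \ge\ 1+r-o(1). \tag{6}$$

Let $S=(y-G)\cap W$, so that $N(y)=\#(X\cap S)$. Condition on $X\setminus S$ and set
$$\Lambda_0(x)=\Lambda(x;X\setminus S),\qquad S'=\{x\in S:\Lambda_0(x)\le e^{(1-\delta)s}\},\qquad m=\int_{S'}\Lambda_0(x)\,dx.$$
Now condition further on the pattern in $S\setminus S'$. Let $\mathcal F$ be the resulting $\sigma$-field, and let $E$ be the event that $S\setminus S'$ contains no point of $X$.

Outside $E$ there is a point $x\in X\cap S$ with $bV(x;X\setminus S)-a>1-\delta$. By (2) and the definition of $B$,
$$U(x)\ge V(x;X\setminus S)-N(y)s^{-2}.$$
So $x$ is pinned unless $N(y)>\delta s^2/b$. This proves (a).

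On $E$ we have $N(y)=\#(Y)$, where $Y=X\cap S'$. The conditional intensity of $Y$ is $\Lambda(x;(X\setminus S)\cup Y)$, which is at most $\Lambda_0(x)$. Hence the conditional probabilities $p_k$ of $\{\#(Y)=k\}$ satisfy $(k+1)p_{k+1}\le mp_k$. Their ratios to the Poisson$(m)$ probabilities therefore decrease in $k$, which gives the domination and $\mu\le m$.

In the other direction, $1-e^{-bsg}\le\mathbb I_B+b/s$. So (2) gives
$$\Lambda(x;(X\setminus S)\cup Y)\ \ge\ \Lambda_0(x)\prod_{x'\in Y}e^{-bsg(x-x')}\ \ge\ \Lambda_0(x)\Bigl(1-\sum_{x'\in Y}\bigl(\mathbb I_B(x-x')+b/s\bigr)\Bigr).$$
Integrate over $S'$ and apply the conditional form of (1):
$$\mu\ \ge\ m-\mu\bigl(e^{(1-\delta)s}|B|+bm/s\bigr).$$
This proves (b) with $\kappa=\max\{e^{(1-\delta)s}|B|,\,b/s\}$, which tends to zero by (3).

To deduce (6), fix $M$ and suppose that $\kappa M\le1/2$. On $E\cap\{\mu\le M\}$, part (b) gives $1+m\le2(1+M)$, and so
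$$0\le m-\mu\le2\kappa M(1+M). \tag{7}$$
Now $t+e^{r-t}\ge1+r$ for every $t$. Use (7) with $M=1+r$, the case $\mu>1+r$ being trivial. We find that on $E$, uniformly in $y$ and in the conditioning,
$$\mathbb E\bigl[N(y)+e^r\mathbb I_{[N(y)=0]}\bigm|\mathcal F\bigr]\ \ge\ \mu+e^{r-m}\ \ge\ 1+r-o(1). \tag{8}$$
Outside $E$, part (a) gives $N(y)+rN^*(y)\ge1+r$ for large $n$. Hence
$$\mathbb E\bigl[N(y)+rN^*(y)+e^r\mathbb I_{[N(y)=0]}\bigr]\ge1+r-o(1).$$
Integrate over $y\in W^+$. The three terms give $\rho|W|$, $r\rho^*|W|$ and $e^r(|W^+|-\mathbb E|X\oplus G|)$, and (6) follows. ∎

It remains to charge entropy to the pinned points. This is not automatic. A point may be tightly confined given all the others, while the pattern as a whole retains much freedom to move collectively. We exclude this possibility by showing that a small sample of the other points already confines it.

Let $T$ be obtained from $X$ by retaining each point independently with probability $\delta$.

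**Proposition 4:**

*There are a function $\hat U(x)$, depending only on $x$ and $T$, and constants $C,c>0$, depending only on $\delta$ and $b$, such that for every pattern $X$ and every $x\in W$,*
$$\mathbb P\bigl[\,b|\hat U(x)-U(x)|>\delta\bigm|X\,\bigr]\le Ce^{-cs^2}.$$

Consider the sequences $(w^k)_{k\ge0}$ for $1-\delta<w<1$. Their linear span is dense, in the supremum norm, in the space of sequences tending to zero. For an $\ell^1$ sequence annihilating all of them has a power series which vanishes on an interval, so it is zero, and the Hahn–Banach theorem applies. We may therefore choose finitely many $c_i\in\mathbb R$ and $z_i\in(0,1)$, depending only on $\delta$ and $b$, such that
$$\sup_{k\ge0}\Bigl|\sum_ic_i(1-\delta+\delta z_i)^k-\mathbb I_{[k=0]}\Bigr|\le\frac\delta{2b}. \tag{9}$$

Let $N_x(y)$ and $M_x(y)$ count the points of $X\setminus(x+B)$ and of $T\setminus(x+B)$, respectively, whose grains cover $y$. Define
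$$\hat U(x)=\sum_ic_i\int_{x+G}z_i^{M_x(y)}\,dy.$$
Given $X$, the count $M_x(y)$ is Binomial$(N_x(y),\delta)$. Since $U(x)=\int_{x+G}\mathbb I_{[N_x(y)=0]}\,dy$ and $|G|=1$, it follows from (9) that the conditional mean of $\hat U(x)$ is within $\delta/(2b)$ of $U(x)$.

For the fluctuations we use the following inequality of Boucheron, Lugosi & Massart (2000). Let $F\ge0$ be a function of finitely many independent variables. Suppose there are functions $F_l$, not depending on the $l$-th variable, with $0\le F-F_l\le1$ and $\sum_l(F-F_l)\le F$. Then for $t>0$,
$$\mathbb P\bigl[\,|F-\mathbb EF|\ge t\,\bigr]\le2\exp\Bigl(-\frac{t^2}{2\mathbb EF+2t/3}\Bigr).$$

Condition on $X$ and take as variables the retention indicators of the points $x_l\in X\setminus(x+B)$. For $z\in(0,1)$ put
$$F=s^2\int_{x+G}\bigl(1-z^{M_x(y)}\bigr)\,dy\ \le\ s^2,$$
and let $F_l$ be the same quantity with $x_l$ discarded. Then $0\le F-F_l\le s^2g(x-x_l)\le1$. Moreover
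$$\sum_l(F-F_l)=s^2\int_{x+G}M_x(y)\,z^{M_x(y)-1}(1-z)\,dy\ \le\ F,$$
because $kz^{k-1}(1-z)\le1-z^k$. So for $u\le1$, each integral in the definition of $\hat U(x)$ deviates from its conditional mean by more than $u$ with probability at most $2e^{-u^2s^2/3}$. Choose $u$ with $u\sum_i|c_i|\le\delta/(2b)$, and sum over $i$. ∎

**Proposition 5:**

*We have $h\ge(1-5\delta)\rho^*-o(1)$.*

Put $X'=X\setminus T$ and $t=(1-4\delta)s$. The set
$$A=\{x\in W:b\hat U(x)-a\ge1-3\delta\}$$
is determined by $T$. By Proposition 4, given $X$, each pinned point lies in $X'\cap A$ with probability at least $1-\delta-Ce^{-cs^2}$. Hence
$$\mathbb E\,\#(X'\cap A)\ge(1-\delta-o(1))\,\rho^*|W|. \tag{10}$$

Nevertheless $A$ is very small. If $x\notin X\oplus B$ then $U(x)=V(x;X)$. So for every $x\in A$ at least one of three things happens: $b|\hat U(x)-U(x)|>\delta$, or $x\in X\oplus B$, or $\Lambda(x;X)\ge e^t$. Bound the first possibility by Proposition 4, and the third by Markov's inequality and (1). Using (3) and the boundedness of $\rho$, we obtain
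$$\mathbb E|A|\le\bigl(Ce^{-cs^2}+\rho|B|+\rho e^{-t}\bigr)|W|=O(e^{-t}|W|). \tag{11}$$

Now set
$$Q=t\,\#(X'\cap A)-(e^t-1)(1-\delta)|A|.$$
If $X$ had law $\pi$, then $X'$ would be Poisson of rate $1-\delta$ and independent of $T$, so $e^Q$ would have mean $1$. The actual law of $(T,X')$ has density $p(X)$ with respect to that reference law. Thus $\mathbb E[e^Q/p(X)]=1$, and Jensen's inequality gives $\mathbb EQ\le\mathbb E\log p(X)=s|W|h$. Substituting (10) and (11),
$$h\ge(1-4\delta)(1-\delta-o(1))\rho^*-O(1/s).$$
This proves the proposition. ∎

**Proposition 6:**

*We have $\liminf f\ge\min\{\Phi(a,b),\,a+1\}$. Hence $f\to\Phi(a,b)$ whenever $b\le ae^{1/a}$. If the grains are lattice tiles then, for all $a,b>0$,*
$$f(a,b)\ \to\ \min\{\Phi(a,b),\,a+1\}.$$

If $b\le a$, then (5) and the case $r=0$ of (6) give $f\ge b(\rho+v)\ge b-o(1)$.

If $b>a$, take $r=\min\{\log(b/a),\,(1-5\delta)/a\}$, so that $ae^r\le b$ and $ar\le1-5\delta$. Recall that $v\ge-o(1)$. By (5), Proposition 5 and (6),
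$$f\ \ge\ a\rho+bv+(1-5\delta)\rho^*-o(1)\ \ge\ a(\rho+r\rho^*+e^rv)-o(1)\ \ge\ a(1+r)-o(1).$$
Let $\delta\to0$. The remaining assertions follow from Proposition 2. ∎

## 4: Freezing and its consequences.

We can now prove the main result. Let $y$ be uniform on $W^+$ and independent of $X$, and write $N=N(y)$.

**Proposition 7:**

*Under the standing assumptions the following hold.*

(a) *If $b\le a$ then $(\rho,v)\to(0,1)$.*

(b) *If $a<b<ae^{1/a}$ then $(\rho,v)\to(\log(b/a),\,a/b)$, and $N$ converges in law to Poisson$(\log(b/a))$.*

(c) *If $b>ae^{1/a}$ and the grains are lattice tiles, then $(\rho,v)\to(1,0)$ and $\mathbb E|N-1|\to0$.*

If differentiable concave functions converge near a point at which their limit is differentiable, then their partial derivatives converge at that point. So the limits of $(\rho,v)$ follow from (5) and Proposition 6. Also $\mathbb EN=\rho+o(1)$ and $\mathbb P[N=0]=v+o(1)$. In case (c) this gives
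$$\mathbb E|N-1|=\mathbb EN-1+2\,\mathbb P[N=0]\to0.$$

It remains to prove the Poisson limit in (b). Put $r=\log(b/a)$ and $\delta=1/10$. Here $h=f-a\rho-bv\to0$, so $\rho^*\to0$ by Proposition 5. Apply Proposition 3 at the random location $y$. Its part (a) and Markov's inequality give $\mathbb P[E]\to1$.

Let $\Psi=(\mu+e^{r-m})\mathbb I_E$. By (8) we have $\Psi\ge1+r-o(1)$ on $E$, while
$$\mathbb E\Psi\le\mathbb EN+e^r\,\mathbb P[N=0]\to1+r.$$
Therefore $\Psi\to1+r$ in probability. In particular $\mu$ is bounded in probability, so $m-\mu\to0$ in probability by (7). Since $t+e^{r-t}$ has its unique minimum $1+r$ at $t=r$, both $\mu$ and $m$ tend to $r$ in probability. Finally, a law on the non-negative integers which has mean $\mu$ and is dominated by Poisson$(m)$ lies within $m-\mu$ of it in total variation. ∎

Parts (a) and (b) require no tiling property, and so apply to every sequence of convex grains of growing dimension. Lattice tiles leave the fluid phase at the first moment that any grain could.

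The function $ae^{1/a}$ has minimum $e$, attained at $a=1$, and tends to infinity as $a\to0$ and as $a\to\infty$. So for lattice tiles and fixed $b>e$, raising $\lambda$ takes the limiting process from empty to fluid, then to frozen, and then *back to fluid*.

Here is the answer to our question.

**Proposition 8:**

*Let $G_n$ be lattice tiles having a scale, for example the planar bent squares or the unit cubes of dimension $n$. Fix $K>1$ and $\varepsilon>0$. For every sufficiently large $n$ one can choose parameters so that the following hold in all sufficiently large windows $[0,L]^d$.*

(a) *For some $\lambda$ and $\gamma_1<\gamma_2<1$, the intensity at $(\lambda,\gamma_2)$ exceeds $K$ times the intensity at $(\lambda,\gamma_1)$.*

(b) *For some $\gamma<1$ and $\lambda_1<\lambda_2$, the mean vacancy is less than $\varepsilon$ at $(\lambda_1,\gamma)$ and greater than $e^{-1}-\varepsilon$ at $(\lambda_2,\gamma)$.*

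Proposition 7 holds for every sequence of windows with $L\ge ndR$. Its convergence is therefore uniform over such windows.

For (a), take $a=1/(K+2)$, $b_1=ae^{K+3}$ and $b_2=ae^{K+1}$. The limiting intensities are $1$ and $K+1$ respectively.

For (b), take $a_1=1$, choose $a_2<1$ with $e^{-1/a_2}>e^{-1}-\varepsilon$, and then choose $b$ with $e<b<a_2e^{1/a_2}$. The limiting vacancies are $0$ and $a_2/b>e^{-1/a_2}$ respectively. ∎

For these grains, then, no coupling can make the repulsive pattern grow as $\gamma$ decreases, or as $\lambda$ increases. Moreover the derivative of $\mathbb E\,\#(X)$ with respect to $-\log\gamma$ is the covariance of $\#(X)$ and $|X\oplus G|$. This covariance must be negative somewhere between $\gamma_1$ and $\gamma_2$.

The free energy also answers a question in which no interaction appears: how likely is it that independently placed grains cover unusually well?

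**Proposition 9:**

*Let the grains be lattice tiles. Fix $\sigma>0$ and $u$ with $\max\{1-\sigma,0\}<u<e^{-\sigma}$. Let $X_k$ consist of $k=\lfloor\sigma|W|\rfloor$ independent uniform points of $W$. Then*
$$\mathbb P[\,v(X_k)\le u\,]=\exp\{-(\theta+o(1))\,s|W|\},$$
*where $\theta$ is the unique solution in $(0,\min\{1,\sigma\})$ of*
$$(1-\theta)\exp\Bigl(-\frac{\sigma-\theta}{1-\theta}\Bigr)=u.$$
*The upper bound on the probability holds without the tiling assumption.*

Call the left-hand side $\psi(\theta)$. Its logarithmic derivative is $-(\sigma-\theta)/(1-\theta)^2$. So it decreases strictly from $e^{-\sigma}$ to $\max\{1-\sigma,0\}$, and $\theta$ is well defined.

For the upper bound put $r=(\sigma-\theta)/(1-\theta)$, $a=1/r$ and $b=ae^r$. This point lies on the freezing curve, so $f\to a+1$. By Stirling's formula, $\pi[\#(X)=k]=e^{-O(|W|)}$. Restricting the expectation which defines $f$ to patterns with $k$ points and vacancy at most $u$, we find
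$$e^{-s|W|f}\ \ge\ e^{-O(|W|)}\,e^{-s|W|(a\sigma+bu)}\;\mathbb P[\,v(X_k)\le u\,].$$
Since $\sigma=\theta+(1-\theta)r$ and $e^ru=1-\theta$, we have $a+1-a\sigma-bu=\theta$, as required.

For the lower bound choose $\theta'\in(\theta,\min\{1,\sigma\})$, and then $\delta<1/2$ with $\psi(\theta')+\delta<u$. Split $W$ into $W_1=[0,\theta'L]\times[0,L]^{d-1}$ and the remainder $W_2$. Carry out the construction of Proposition 2 in $W_1$, obtaining $j=(\theta'+o(1))|W|$ disjoint sets $q+D$. The probability that each of them receives exactly one point of $X_k$, and that all the other points fall in $W_2$, is
$$\frac{k!}{(k-j)!}\Bigl(\frac{|D|}{|W|}\Bigr)^j(1-\theta')^{k-j}\ \ge\ |D|^je^{-O(|W|)}\ \ge\ e^{-(\theta'+o(1))s|W|}.$$
Here we used $k!/(k-j)!\ge(j/e)^j$ and (4).

Given this event, volume at least $(1-\delta)j$ of $W_1$ is covered, and the other $k-j$ points are independent and uniform in $W_2$. So the conditional mean of $v(X_k)$ is at most $\delta+\psi(\theta')+o(1)$. Since $v(X_k)\ge-o(1)$, Markov's inequality shows that $v(X_k)\le u$ with conditional probability bounded away from zero. Let $\theta'\downarrow\theta$. ∎

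For example, scatter unit cubes at unit intensity in a large window of high dimension. They typically leave a fraction $1/e$ uncovered. For $0<u<1/e$, the probability that they leave at most $u$ is
$$d^{-(1-eu+o(1))\,d\,|W|}.$$
To this order nothing is cheaper than to tile a fraction $1-eu$ of the window and leave the rest to chance.

## 5: Conclusion.

Perfect simulation survives the passage from attraction to repulsion, but monotonicity of the intensity does not. Our results are asymptotic and supply no explicit value of $n$. They leave several questions open.

(a) Does the jump in Proposition 7 reflect a first-order phase transition for the cube in some fixed dimension? Our estimates have errors $o(s)$ per unit volume, which cannot distinguish a discontinuity from a very rapid change.

(b) Our planar examples are not convex, our convex examples have high dimension, and $\lambda|G|$ is small in all of them. Is the intensity monotonic in $\gamma$ for the disc, or for the ordinary square used in Kendall's simulations?

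(c) What happens beyond the curve $b=ae^{1/a}$ for convex grains which pack well but do not tile? Propositions 2 and 6 only confine the limit points of the free energy to the interval from $a+1$ to $\Phi(a,b)$.

(d) How long does a spatial birth-and-death process, started from a Poisson pattern, take to find the frozen phase? We expect it to linger in the fluid state while giving every appearance of equilibrium. If so, the bent square would be a useful test case for convergence diagnostics.
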